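\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Mis}{\textnormal{\textsc{MisErr}}}
\newcommand{\Abs}{\textnormal{\textsc{AbsErr}}}
\newcommand{\MV}{\textnormal{\textsc{MaskedVote}}}
\newcommand{\ED}{\textnormal{\textsc{EntropyDescent}}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\supo}{\sup_{\mathrm{obl}}}
\newcommand{\supa}{\sup_{\mathrm{adapt}}}

\title{Sequential Prediction with Abstentions\\ Is Equivalent to Uniform Convergence}
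\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential prediction with abstentions, an adversary inserts any number of correctly labeled instances into an i.i.d.\ stream from a distribution $\mu$, and abstaining is penalized only on clean rounds. Existing guarantees require finite VC dimension. We characterize the problem for \emph{every} function class $\F$ and \emph{every} $\mu$. Against oblivious adversaries, the smallest rate of clean abstentions compatible with $o(T)$ mistakes is exactly the Vapnik--Chervonenkis entropy rate of $(\F,\mu)$. The lower bound holds even if $\mu$ is known, while one learner that is not given $\mu$ attains it for all $\mu$ at once. Hence learning is possible if and only if $\F$ is a Glivenko--Cantelli class for $\mu$. At each finite horizon, the entropy determines the minimax error with known $\mu$ up to one logarithmic factor. Not knowing $\mu$ turns a rate $T^a$ into at most $T^{1/(2-a)}$, up to logarithms, and this exponent is sharp. Against adaptive adversaries, the optimal abstention rate is still attained for every class and every unknown $\mu$ with a density, and we show that some such hypothesis is needed.
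\end{abstract}

\section{Introduction}

In online classification, a learner receives instances $x_1,\ldots,x_T$ one at a time and labels each before the answer is revealed. For i.i.d.\ instances, the worst-case difficulty of a function class $\F$ is measured by its VC dimension \cite{VC71}. For arbitrary instances it is measured by the Littlestone dimension \cite{Lit88}, which is already infinite for thresholds. One way to bridge the two settings is to constrain the distributions available to the adversary \cite{RST11,BK25}. Another is to let the learner decline to answer.

\paragraph{Sequential learning with abstentions.}
In the model of Goel, Hanneke, Moran and Shetty \cite{GHMS23}, an adversary mixes correctly labeled instances of its choice with i.i.d.\ draws from $\mu$. Every wrong prediction is charged, but an abstention is charged only if the instance was clean. They showed that classes of VC dimension $d$ can be learned with error $O(d^2\log T)$ when $\mu$ is known. Yu and Blanchard \cite{YB26} asked whether this knowledge is necessary. They obtained sublinear errors without it for all VC classes against oblivious adversaries, and for VC classes of finite reduction dimension against adaptive ones. When $\mu$ is unknown, an error of order $\sqrt T$ is unavoidable in the worst case \cite{EG26,YB26}. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEG26} then reached $O(d\log T)$ for known $\mu$, and the optimal $O(\sqrt{dT})$ for unknown $\mu$ and oblivious adversaries. Montasser \cite{Mon26} treated adaptive adversaries and agnostic labels under a uniform bracketing condition.

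These guarantees are uniform over $\mu$, which confines them to finite VC dimension. They say nothing about convex sets, monotone classifiers, or other nonparametric classes. The lower bounds, for their part, each construct one hard class, so they do not tell us whether a given problem is vulnerable to injections. We address the general form of the question of \cite{YB26}:
\begin{quote}
\emph{For which pairs $(\F,\mu)$ is learning with abstentions possible, and how much is knowledge of $\mu$ worth?}
\end{quote}

\paragraph{Our contributions.}
The answer is given by the \emph{VC entropy} $H_\mu(n)$, the expected base-two logarithm of the number of ways in which $\F$ labels $n$ independent draws from $\mu$.

Our main result is an exact formula. For any mistake budget that tends to infinity and is $o(T)$, the optimal number of clean abstentions against oblivious adversaries is
\[
 (h_\mu+o(1))\,T,\qquad\text{where}\quad h_\mu=\lim_{n\to\infty}H_\mu(n)/n .
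\]
It does not matter whether $\mu$ is known, or whether labels are revealed after abstentions. By a theorem of Vapnik and Chervonenkis, $h_\mu=0$ exactly when empirical means converge uniformly over $\F$. Learnability under injections is therefore the Glivenko--Cantelli property.

This differs from learning without injections, where finite $L^1(\mu)$ covers suffice and uniform convergence is not needed \cite{BI91}. Uniform convergence is known to govern regret when instances are i.i.d.\ and labels are adversarial \cite{RST11}. Here, however, the labels come from one target that is fixed before the clean data are drawn, and the learner may abstain.

We then give finite-horizon versions. When $\mu$ is known, the minimax error of every pair $(\F,\mu)$ is $H_\mu(T)$ up to a logarithmic factor. When $\mu$ is unknown, a budget of $M$ mistakes buys an abstention rate of order $\frac1M\sum_{m\le M}H_\mu(m)/m$. For entropies of order at most $n^a$, this tradeoff is optimal up to constants and gives the combined error $\Theta(T^{1/(2-a)})$.

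Last, the formula persists against adaptive adversaries for every class on $\R^p$ and every unknown $\mu$ with a density. It does not persist in complete generality: we give a problem whose error is $O(\log T)$ if $\mu$ is known and linear if it is not.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:known} and~\ref{sec:vote} describe the learners for known and unknown $\mu$. Section~\ref{sec:censored} covers censored feedback and adaptive adversaries, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Abstention learning setup.}
Let $\X$ be a standard Borel space and $\F\subseteq\{0,1\}^\X$ a nonempty class of measurable functions. The learner knows $\F$ and the horizon $T$. A distribution $\mu$ and a target $f^\star\in\F$ are fixed in advance. Round $t\in[T]$ has three steps.
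\begin{enumerate}
\item The adversary picks a hidden bit $c_t$. If $c_t=1$, it injects an instance $x_t$ of its choice. If $c_t=0$, the round is \emph{clean} and $x_t$ is a fresh draw from $\mu$.
\item The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\perp\}$, where $\perp$ is an abstention.
\item The label $y_t=f^\star(x_t)$ is revealed. Under \emph{censored} feedback, it is revealed only if $\hat y_t\ne\perp$.
\end{enumerate}
The misclassification and abstention errors are
\[
 \Mis=\sum_{t=1}^T\1[\hat y_t=1-y_t],\qquad \Abs=\sum_{t=1}^T\1[c_t=0,\ \hat y_t=\perp],
\]
and their sum is the \emph{combined error}. A learner is \emph{distribution-free} if it is not given $\mu$. Asymptotic statements concern one strategy for each horizon. Our lower bounds allow randomized learners. The learners we construct are deterministic, and we make no claim about their running time.

\paragraph{Oblivious and adaptive adversaries.}
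An \emph{oblivious} adversary chooses all bits $c_t$ and all injected instances before the first round. An \emph{adaptive} adversary may base its choices at round $t$ on everything that happened earlier. We write $\supo$ and $\supa$ for the supremum over targets and adversaries of each type, with $\mu$ fixed. A bound on such a supremum also applies to a randomly chosen target and adversary.

\paragraph{Complexity notion for the function class.}
Throughout, $\log$ has base two. For a class $V$ and a finite indexed family $x_S=(x_i)_{i\in S}$, a \emph{pattern} of $V$ on $x_S$ is a vector $(f(x_i))_{i\in S}$ with $f\in V$. Let $N(V;x_S)$ be the number of patterns. A nonempty class has one pattern on the empty family.

\begin{definition}[VC entropy \cite{VC71}]
For a nonempty class $V$ and $Z_1,Z_2,\ldots$ i.i.d.\ from $\mu$, let
\[
 H_\mu(V,n)=\E\log N(V;Z_1,\ldots,Z_n),\qquad
 h_\mu(V)=\lim_{n\to\infty}\frac{H_\mu(V,n)}n,\qquad
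 \Lambda_\mu(V,n)=\sum_{m=1}^n\frac{H_\mu(V,m)}m .
\]
We omit $V$ when $V=\F$.
\end{definition}

The entropy is nondecreasing and subadditive in $n$, and lies in $[0,n]$. So the limit exists and equals $\inf_{n\ge1} H_\mu(V,n)/n$. The class $\F$ is \emph{$\mu$-Glivenko--Cantelli} if $\sup_{f\in\F}|\frac1n\sum_{i\le n}f(Z_i)-\int f\,d\mu|\to0$ in probability. By \cite[Theorem 4]{VC71},
\begin{equation}\label{eq:VC}
 \F\text{ is $\mu$-Glivenko--Cantelli}\iff h_\mu=0 .
\end{equation}
As is customary, we assume that the pattern counts and suprema that appear are measurable.

\paragraph{Further notation.}
For a labeled set $A\subseteq\X\times\{0,1\}$, let $V\cap A$ be the set of functions in $V$ that agree with $A$, and put $V^{x\to y}=V\cap\{(x,y)\}$. Let $\DIS(V)$ be the set of points at which two functions of $V$ differ. Identifying sets with their indicators, we define
\[
 \D_l=\{\emptyset\}\cup\{\DIS(\F\cap A):|A|\le l\}.
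\]

\section{Main Results}\label{sec:main}

Our main result identifies the optimal abstention rate of every learning problem.

\begin{theorem}\label{thm:main}
Let $\F$ be any function class.
\begin{enumerate}
\item[(a)] For any positive sequence $M_T\to\infty$, there is a distribution-free learner using only censored feedback such that $\Mis\le M_T$ always and, for every $\mu$,
\[
 \limsup_{T\to\infty}\ \frac1T\supo\E[\Abs]\le h_\mu .
\]
\item[(b)] For every $\mu$, any learner with $\supo\E[\Mis]=o(T)$ satisfies
\[
 \liminf_{T\to\infty}\ \frac1T\supo\E[\Abs]\ge h_\mu ,
\]
even if it knows $\mu$ and sees all labels.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:GC}
For every $\F$ and $\mu$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\F$ is $\mu$-Glivenko--Cantelli.
\item[(ii)] Some learner that knows $\mu$ has expected combined error $o(T)$ against oblivious adversaries.
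\item[(iii)] Some learner that knows $\mu$ has expected combined error $o(T)$ against adaptive adversaries, with censored feedback.
\item[(iv)] The distribution-free learner of Theorem~\ref{thm:main} with $M_T=\sqrt T$ has expected combined error $o(T)$ against oblivious adversaries.
\end{enumerate}
\end{corollary}

For example, let $\F$ consist of the finite subsets of $[0,1]$ and let $\mu$ be uniform. Without injections, predicting $0$ is almost surely correct. But $h_\mu=1$, so a learner that always makes few mistakes can be forced to abstain on almost every round of an almost entirely clean stream. Convex sets realize every rate in $[0,1]$ (Appendix~\ref{app:examples}).

The entropy also governs finite horizons. Let $R_\mu(T)$ be the minimax expected combined error when $\mu$ is known. The next result holds for either type of adversary and either type of feedback.

\begin{theorem}\label{thm:known}
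For every $\F$, $\mu$ and $T$, we have
\[
 R_\mu(T)\le4H_\mu(T)\qquad\text{and}\qquad H_\mu(T)\le3R_\mu(T)\log\frac{22T}{R_\mu(T)} .
\]
More precisely, if a learner has $\supo\E[\Mis]\le M$ and $\supo\E[\Abs]\le A$, then
\begin{equation}\label{eq:converse}
 H_\mu(T)\le6A+3M\log(e+eT/M).
\end{equation}
The right-hand sides are extended by continuity at zero.
\end{theorem}

The logarithm cannot be removed. For subsets of $[0,1]$ of size at most $d\le T$ and uniform $\mu$, memorizing the positive instances gives $R_\mu(T)\le d$, while $H_\mu(T)\ge d\log(T/d)$.

For unknown $\mu$, we use an algorithm \MV, described in Section~\ref{sec:vote}.

\begin{theorem}\label{thm:free}
For any $\F$ and integers $1\le M\le T$, \MV{} has parameters, depending only on $M$, such that for every $\mu$ and every oblivious adversary,
\[
 \Mis\le M\qquad\text{and}\qquad\E[\Abs]\le32\,T\,\frac{\Lambda_\mu(M)}M .
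\]
\end{theorem}

Up to constants, $H_\mu(m)/m$ is the classical error bound for a consistent classifier trained on $m$ clean examples. In this sense, each permitted mistake is worth one trusted example. Theorems~\ref{thm:known} and~\ref{thm:free} also show that a family $\Pc$ of distributions can be learned at a uniform rate against oblivious adversaries if and only if $\sup_{\mu\in\Pc}H_\mu(n)/n\to0$. For VC classes, Theorem~\ref{thm:free} recovers the optimal tradeoff of \cite{BEG26} up to a factor $\log^2(2M)$.

If $H_\mu(n)=O(n^a)$ with $a\in(0,1)$, the abstention error is $O(TM^{a-1})$. This cannot be improved.

\begin{theorem}\label{thm:tight}
For each $a\in(0,1)$ there are a class $\F$ and a family $\Pc$, with $H_\mu(n)\le4n^a/a$ for all $\mu\in\Pc$ and all $n$, such that the following holds. For all integers $1\le M\le T/64$ and every distribution-free learner, some $\mu\in\Pc$ and some oblivious adversary force
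\[
 \E[\Mis]>M\qquad\text{or}\qquad\E[\Abs]\ge TM^{a-1}/256 .
\]
\end{theorem}

Together, these results determine what knowledge of $\mu$ is worth. If $R_\mu(T)=O(T^a)$, then $H_\mu(n)=O(n^a\log 2n)$ by Theorem~\ref{thm:known}. So \MV{} has combined error $\tilde O(T^{1/(2-a)})$ without knowing $\mu$. In the example of Theorem~\ref{thm:tight}, $R_\mu(T)=O(T^a)$ uniformly over $\Pc$, while the distribution-free minimax error is $\Theta(T^{1/(2-a)})$.

We turn to adaptive adversaries. The lower bound of Theorem~\ref{thm:main} applies to them as well, and it is attained under either of two hypotheses.

\begin{theorem}\label{thm:adaptive}
Let $\F$ be any class, $\nu$ a $\sigma$-finite measure on $\X$, and $M_T\to\infty$ a positive sequence. There is a distribution-free learner using only censored feedback such that $\Mis\le M_T$ always and
\[
 \limsup_{T\to\infty}\ \frac1T\supa\E[\Abs]\le h_\mu
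\]
whenever (1) $\mu$ has a density with respect to $\nu$, or (2) $h_\mu(\D_l)=0$ for every $l$.
\end{theorem}

Condition (1) places no restriction on the class, and none on the size or regularity of the density. In particular, every VC class on $\R^p$ is learnable against adaptive adversaries under every unknown density. Condition (2) holds for all $\mu$ if the reduction dimensions of \cite{YB26} are finite. Indeed, a finite $l$-reduction dimension means that the classes $\F\cap A$ with $|A|\le l$ have polynomially many restrictions to $n$ points, and each restriction determines which of these points lie in $\DIS(\F\cap A)$. Some hypothesis is necessary.

\begin{theorem}\label{thm:separation}
There are a class $\F$ and a family $\Pc$, with $H_\mu(n)\le2\log(n+1)$ for all $\mu\in\Pc$ and all $n$, such that every distribution-free learner satisfies, for some $\mu\in\Pc$,
\[
 \limsup_{T\to\infty}\ \frac1T\supa\E[\Mis+\Abs]\ge\frac14 .
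\]
\end{theorem}

Finally, Theorem~\ref{thm:free} extends to censored feedback and to adaptive adversaries at an additive cost.

\begin{theorem}\label{thm:censored}
For any $\F$ and integers $1\le M\le T$, \MV{} can be run with censored feedback so that $\Mis\le M$ and, for every $\mu$,
\[
 \E[\Abs]\lesssim T\,\frac{\Lambda_\mu(M)}M+
 \begin{cases}M\log^2(2T)&\text{against oblivious adversaries,}\\ 1+\Lambda_\mu(\D_{2M},T)&\text{against adaptive adversaries,}\end{cases}
\]
where $\lesssim$ hides a universal constant.
\end{theorem}

For instance, monotone classifiers in the plane have infinite VC dimension. Under any product of atomless marginals, their minimax error is $\tilde\Theta(\sqrt T)$ when $\mu$ is known. It is $\tilde O(T^{2/3})$ when $\mu$ is unknown, the adversary is adaptive and feedback is censored (Appendix~\ref{app:examples}).

\subsection{Overview of our approach}

\paragraph{Learners as codes.}
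For the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:known}, the adversary injects points that are themselves drawn from $\mu$, and then picks a target with a uniformly random pattern on them. A learner yields a code for this pattern, spending one bit per abstention and little elsewhere, so it must abstain often. The difficulty is to place these abstentions on \emph{clean} rounds. We have no control over the target away from the injected points, so clean labels may reveal where the injections are. We handle this in two ways. For \eqref{eq:converse}, we charge two bits for a clean abstention and none for an injected one, and Kraft's inequality still holds on average over the injection times. For the exact constant, we inject rarely, and from a pool so large that $T$ labels reveal almost nothing about it.

\paragraph{Masking labels.}
For the upper bounds, the learner hides the labels of a few random past rounds and runs the halving algorithm \cite{Lit88} on the possible ways to fill them in. A hidden label adds at most one bit of uncertainty and a mistake removes a fixed amount, which bounds the mistakes. For the abstentions, the difficulty is that $\F$ may shatter all the injected points, so no global complexity bound is available. An entropy inequality shows that the uncertainty at the clean points is controlled by the patterns of $\F$ on the clean points alone.

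\section{Abstention learning with a known distribution}\label{sec:known}

The learners of \cite{GHMS23,BEG26} abstain when neither label would substantially reduce a potential built from shattering probabilities. We keep this rule and use the entropy as the potential. For $n\ge1$ and $\delta\in(0,1/2]$, let
\[
 \Phi(V)=\frac1n\sum_{j=0}^{n-1}H_\mu(V,j),\qquad\Phi(\emptyset)=-\infty .
\]
The learner $\ED(\mu,n,\delta)$ starts from $V=\F$. It abstains on $x$ if $\min_y\Phi(V^{x\to y})>\Phi(V)-\delta$. Otherwise it predicts a label $y$ that maximizes $\Phi(V^{x\to y})$. After a mistake, and only then, it replaces $V$ by $V^{x_t\to y_t}$. Censored feedback is therefore enough.

\begin{lemma}\label{lem:known}
On every sequence labeled by a function of $\F$, $\ED(\mu,n,\delta)$ makes at most $H_\mu(n)/\delta$ mistakes. At every round, the set of instances on which it would abstain has $\mu$-measure at most $H_\mu(n)/((1-\delta)n)$.
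\end{lemma}

\section{Masked voting procedure}\label{sec:vote}

\MV{} takes an integer $0\le k\le T/4$, a margin $\delta\in(0,1/2]$, and an update policy. A \emph{mask} is a set $S\subseteq[T]$ of size $k$. Its version space at round $t$ is
\[
 V_t(S)=\begin{cases}
 \F\cap\{(x_s,y_s):s<t,\ s\notin S\}&\text{under the policy \texttt{always}},\\
 \F\cap\{(x_s,y_s):s<t,\ \hat y_s=1-y_s\}&\text{under the policy \texttt{restricted}}.
 \end{cases}
\]
Partition $V_t(S)$ into \emph{cells}, one for each of its patterns on $x_{S\cap[t-1]}$. On an instance $x$, a cell votes $y$ if all its functions take the value $y$ at $x$, and votes $\perp$ otherwise.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
$\MV(k,\delta)$ at round $t$:
\begin{enumerate}
\item For $v\in\{0,1,\perp\}$, let $\pi_t(v\mid x)$ be the probability of the vote $v$ on $x$, when $S$ is uniform among the masks with $t\notin S$ and the cell is uniform among the cells of $V_t(S)$.
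\item If $\pi_t(\perp\mid x_t)>1-\delta$, abstain. Otherwise predict a label $y$ that maximizes $\pi_t(y\mid x_t)$.
\end{enumerate}}}
\end{center}

Version spaces that leave out part of the history were suggested in \cite{GHMS23} and developed in \cite{EG26,BEG26}, where they are also analyzed through exchangeability. The two update policies follow \cite{YB26}. What we change is the potential, which is the average over masks of the logarithm of the number of cells.

\begin{lemma}\label{lem:mistakes}
Under either policy, and on every sequence labeled by a function of $\F$, $\Mis\le2k/\delta$.
\end{lemma}

The abstention bound rests on the next lemma. When $C=S$, it is the familiar consequence of Han's inequality used to study the VC entropy \cite{BLM00}, and an analogue of the one-inclusion bound of \cite{HLW94}. What matters for us is that points outside $C$ cost nothing.

\begin{lemma}\label{lem:han}
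Let $V\subseteq\F$ be nonempty, let $x_S$ be any finite family of instances, and let $C\subseteq S$. Let $e_i$ be the fraction of the patterns of $V$ on $x_{S\setminus\{i\}}$ that extend within $V$ to both labels of $x_i$. Then
\[
 \sum_{i\in C}e_i\le\log N(\F;x_C).
\]
\end{lemma}

We apply it with $C$ the clean rounds in a mask. After $n$ clean rounds, a mask contains about $kn/T$ of them. This leads to the quantities
\[
 \epsilon_n=\inf_{m\ge1}\Big(1+\frac{(m-1)T}{(k+1)n}\Big)\frac{H_\mu(m)}m,\qquad \Ec(k,T)=\sum_{n=1}^T\epsilon_n .
\]

\begin{lemma}\label{lem:always}
Under the policy \texttt{always}, $\E[\Abs]\le\Ec(k,T)/(1-\delta)$ against every oblivious adversary.
\end{lemma}

\begin{lemma}\label{lem:sum}
For $T>k$, we have $\Ec(k,T)\le4T\Lambda_\mu(k+1)/(k+1)$. Moreover,
\[
 \limsup_{k\to\infty}\ \sup_{T>k}\ \Ec(k,T)/T\le h_\mu .
\]
\end{lemma}

\section{Censored feedback and adaptive adversaries}\label{sec:censored}

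The policy \texttt{restricted} needs labels only after mistakes, so it can be run with censored feedback. Its version space is no longer symmetric in the clean rounds. As in \cite{YB26,BEG26}, we replace symmetry by a uniform bound. Lemma~\ref{lem:han} holds for every version space, so few past clean instances receive the vote $\perp$, however the version space was reached. Each cell votes $\perp$ on a set in $\D_l$, where $l=k+\lfloor2k/\delta\rfloor$. It then suffices to compare the empirical and true measures of these sets.

\begin{lemma}\label{lem:restricted}
Let $l=k+\lfloor2k/\delta\rfloor$. Under the policy \texttt{restricted},
\[
 \E[\Abs]\le1+\frac{(1+\delta)\,\Ec(k,T)+K/\delta}{(1-\delta)^2},
\]
where $K=(l+1)\ln^2(3T)$ against oblivious adversaries and $K=\Lambda_\mu(\D_l,T)$ against adaptive ones.
\end{lemma}

The best parameters depend on $\mu$. For fixed parameters, however, the mistake bounds of our learners do not grow with $T$, so many of them can be run together.

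\begin{lemma}\label{lem:combine}
Let $L_1,L_2,\ldots$ be deterministic learners using censored feedback, where $L_j$ makes at most $m_j$ mistakes at every horizon. Let $M_T\to\infty$ be positive. There is a learner using censored feedback with $\Mis\le M_T$ such that, for each $j$ and all large $T$, it abstains only when $L_j$ does.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

We showed that the VC entropy rate is the exact cost, in clean abstentions, of predicting reliably under oblivious injections, and that knowing $\mu$ changes only the lower-order terms. We close with two limits of these results.

\paragraph{Logarithmic factors.}
The average $\Lambda_\mu(M)/M$ in Theorem~\ref{thm:free} has the order of $H_\mu(M)/M$ when the entropy grows polynomially, but can be larger when it grows slowly. For VC classes, \cite{BEG26} remove such losses by weighting points according to their age. We do not know whether $H_\mu(M)/M$ is achievable for all classes.

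\paragraph{Uniform rates against adaptive adversaries.}
The convergence in Theorem~\ref{thm:adaptive} is not uniform over $\mu$, and the class in Theorem~\ref{thm:separation} has infinite VC dimension. Our results therefore do not decide the question of \cite{YB26} on uniform polynomial rates for VC classes against adaptive adversaries.

\begin{thebibliography}{GHMS23}
\small
\bibitem[BEG+26]{BEG26} M.~Blanchard, E.~Edelman, S.~Goel, S.~Narayanan, and J.~Yu. Tight mistake--abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
\bibitem[BI91]{BI91} G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.
\bibitem[BK25]{BK25} M.~Blanchard and S.~Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.
\bibitem[BLM00]{BLM00} S.~Boucheron, G.~Lugosi, and P.~Massart. A sharp concentration inequality with applications. \emph{Random Structures \& Algorithms}, 16, 2000.
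\bibitem[EG26]{EG26} E.~Edelman and S.~Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
\bibitem[GHMS23]{GHMS23} S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty. Adversarial resilience in sequential prediction via abstention. \emph{NeurIPS}, 2023.
\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone, and M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.
\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[LRS15]{LRS15} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Mon26]{Mon26} O.~Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
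\bibitem[Rao62]{Rao62} R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics}, 33, 1962.
\bibitem[RST11]{RST11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.
\bibitem[VC71]{VC71} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16, 1971.
\bibitem[YB26]{YB26} J.~Yu and M.~Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:main}}

\subsection{Parameter choices for the upper bounds}

\begin{proof}[Proof of Theorems~\ref{thm:free} and~\ref{thm:censored}]
Take $k=\lfloor M/4\rfloor$ and $\delta=1/2$. Lemma~\ref{lem:mistakes} gives $\Mis\le M$. Since $M/4<k+1\le M$, Lemma~\ref{lem:sum} gives $\Ec(k,T)\le16T\Lambda_\mu(M)/M$. Theorem~\ref{thm:free} now follows from Lemma~\ref{lem:always}. Theorem~\ref{thm:censored} follows from Lemma~\ref{lem:restricted}, where $l=5k\le2M$.
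\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:adaptive}]
Apply Lemma~\ref{lem:combine} to the learners $\MV(k,1/r)$ with the policy \texttt{restricted}, for all integers $k\ge0$ and $r\ge2$. At horizons $T<4k$, let such a learner always abstain. For fixed $k$ and $r$, the term $K$ in Lemma~\ref{lem:restricted} is $o(T)$ against oblivious adversaries. Under condition (2), it is also $o(T)$ against adaptive ones, by Ces\`aro averaging. In both cases, the limit superior of the worst-case abstention rate of the combined learner is at most
\[
 \frac{1+1/r}{(1-1/r)^2}\ \sup_{T>k}\frac{\Ec(k,T)}T .
\]
Letting $k,r\to\infty$ and using Lemma~\ref{lem:sum} gives the bound $h_\mu$.

For condition (1), note that $L^1(\nu)$ is separable. Choose distributions $\mu_1,\mu_2,\ldots$ that are dense in total variation among those with a density with respect to $\nu$. Add all the learners $\ED(\mu_j,n,1/r)$ to the list; each makes at most $nr$ mistakes. If $\mu_j$ is at total variation distance $\tau$ from $\mu$, then $H_{\mu_j}(n)\le H_\mu(n)+n^2\tau$, because the logarithm of the pattern count lies in $[0,n]$. By Lemma~\ref{lem:known}, given any history, this learner abstains on a clean round with probability at most
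\[
 \tau+\frac{H_\mu(n)+n^2\tau}{(1-1/r)\,n}.
\]
Let $\tau\to0$, and then $n,r\to\infty$.
\end{proof}

\subsection{Lower bounds for every class and distribution}

Jensen's inequality gives, for any real numbers $\ell_1,\ldots,\ell_N$,
\begin{equation}\label{eq:jensen}
 \sum_{j=1}^N2^{-\ell_j}\le W\quad\Longrightarrow\quad\log N\le\log W+\frac1N\sum_{j=1}^N\ell_j .
\end{equation}
We write $\omega$ for the learner's internal randomness. We extend the learner arbitrarily to label sequences that are not realizable.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $T$ and a learner with $\supo\E[\Mis]\le M$ and $\supo\E[\Abs]\le A$. We show that for every $p\in(0,1)$,
\begin{equation}\label{eq:rate}
 h_\mu\le\frac A{(1-p)T}+\frac M{pT}\log\frac1p+\log\frac1{1-p}.
\end{equation}
The theorem follows by letting $T\to\infty$ and then $p\to0$.

\emph{The adversary.} Draw a pool $X=(X_1,\ldots,X_n)$ i.i.d.\ from $\mu$, with $n>T$. Independently for each $t$, draw $c_t\sim\mathrm{Bernoulli}(p)$, a uniform index $i_t\in[n]$, and $Z_t\sim\mu$. Set $x_t=X_{i_t}$ if $c_t=1$, and $x_t=Z_t$ otherwise. Given $X$, let $N=N(\F;X)$ and choose $f_1,\ldots,f_N\in\F$ with distinct patterns on $X$. For fixed $X$ and $j$, this describes a randomized oblivious adversary with target $f_j$.

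For a rule $g:\X\to\{0,1,\perp\}$, define
\[
 a(g)=\mu(g=\perp),\qquad b(g)=\frac1n\sum_{i=1}^n\1[g(X_i)=\perp],\qquad m_j(g)=\frac1n\sum_{i=1}^n\1[g(X_i)=1-f_j(X_i)].
\]
Given $\omega$ and $x_1,\ldots,x_{t-1}$, each string of past labels determines the rule that the learner applies to $x_t$. Let $\G_t$ be the set of these rules, so that $|\G_t|\le2^T$. Let $g_t^j\in\G_t$ be the rule used when the target is $f_j$. Given $X$, the triple $(c_t,i_t,Z_t)$ is independent of $g_t^j$. Hence
\begin{equation}\label{eq:pool}
 (1-p)\sum_{t=1}^T\E[a(g_t^j)\mid X]\le A,\qquad p\sum_{t=1}^T\E[m_j(g_t^j)\mid X]\le M .
\end{equation}

\emph{The rules cannot single out the pool.} Put $\Delta_t=\max_{g\in\G_t}(b(g)-a(g))$. Condition on $\omega$ and on $(c_s,i_s,Z_s,X_{i_s})_{s<t}$. This fixes $\G_t$ and at most $T$ pool points, and the other pool points remain i.i.d.\ from $\mu$. Hoeffding's maximal inequality gives
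\begin{equation}\label{eq:Delta}
 \E[\Delta_t]\le T/n+\sqrt{T/n}.
\end{equation}

\emph{Each rule is a code.} Associate with $g$ the product distribution on $\{0,1\}^n$ whose $i$th bit is uniform if $g(X_i)=\perp$, and otherwise equals $g(X_i)$ with probability $1-p$. It gives the pattern of $f_j$ probability at least $2^{-nb(g)}p^{nm_j(g)}(1-p)^n$. The $N$ patterns are distinct, so
\[
 \sum_{j=1}^N2^{-nb(g_t^j)}\,p^{nm_j(g_t^j)}\,(1-p)^n\le|\G_t|\le2^T .
\]
By \eqref{eq:jensen},
\[
 \frac{\log N}n\le\frac Tn+\Delta_t+\log\frac1{1-p}+\frac1N\sum_{j=1}^N\Big(a(g_t^j)+m_j(g_t^j)\log\frac1p\Big).
\]
Average over $t$, take expectations given $X$, and apply \eqref{eq:pool}. This bounds $\frac1n\log N(\F;X)$ by the right-hand side of \eqref{eq:rate} plus $T/n+\frac1T\sum_t\E[\Delta_t\mid X]$. The bound no longer involves the $f_j$, so they need not be chosen measurably in $X$. Integrating over $X$, using \eqref{eq:Delta}, and letting $n\to\infty$ proves \eqref{eq:rate}.
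\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
By Lemma~\ref{lem:known}, $\ED(\mu,T,1/2)$ has $\Mis\le2H_\mu(T)$ and $\E[\Abs]\le2H_\mu(T)$ against adaptive adversaries with censored feedback. This proves the upper bound.

We next prove \eqref{eq:converse}. By continuity we may assume $M>0$. Put $\eta=M/(M+T)$. Draw $x_1,\ldots,x_T$ i.i.d.\ from $\mu$ and, independently, $c_1,\ldots,c_T$ i.i.d.\ $\mathrm{Bernoulli}(1/3)$. For each $y\in\{0,1\}^T$, run the learner on $(x_t,y_t)_{t\le T}$. Let $m(y)$ count its mistakes, $b(y)$ its abstentions, and $a(y)$ its abstentions on rounds with $c_t=0$. Define
\[
 W=\sum_{y\in\{0,1\}^T}4^{-a(y)}\,\eta^{m(y)}\,(1-\eta)^T .
\]

We claim that $\E[W]\le1$. Fix $x$ and $\omega$. The learner's outputs on $y$ do not depend on $c$, so
\[
 \E_c\big[4^{-a(y)}\big]=\Big(\frac13+\frac23\cdot\frac14\Big)^{b(y)}=2^{-b(y)} .
\]
Now generate labels one at a time, by tossing a fair coin after an abstention and contradicting a prediction with probability $\eta$. This produces $y$ with probability at least $2^{-b(y)}\eta^{m(y)}(1-\eta)^T$. Summing over $y$ proves the claim. In particular, $\E[\log W]\le0$.

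Let $I=\{t:c_t=1\}$ and condition on $(I,x_I)$. Choose $N=N(\F;x_I)$ targets with distinct patterns on $x_I$. Each of them, together with the injections $x_I$, is an oblivious adversary, since the remaining instances are still i.i.d.\ from $\mu$. Whatever these instances are, the $N$ targets produce distinct label strings, and hence distinct terms of $W$. Applying \eqref{eq:jensen} and taking conditional expectations gives
\[
 \log N(\F;x_I)\le\E[\log W\mid I,x_I]+2A+M\log\frac1\eta+T\log\frac1{1-\eta}.
\]
The last term is $T\log(1+M/T)\le M\log e$. Therefore $\E\log N(\F;x_I)\le2A+M\log(e+eT/M)$.

Color the rounds independently and uniformly with three colors. Each color class has the law of $I$, and $N(\F;x_{[T]})$ is at most the product of the three pattern counts. So $H_\mu(T)\le3\,\E\log N(\F;x_I)$, which proves \eqref{eq:converse}.

Finally, let $A=M$ decrease to $R=R_\mu(T)$. We obtain $H_\mu(T)\le3R\log(4e(1+T/R))$, and $4e(1+T/R)\le22T/R$ because $R\le T$.
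\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GC}]
By \eqref{eq:VC}, (i) means that $h_\mu=0$. This implies (iii) by Theorem~\ref{thm:known} and (iv) by Theorem~\ref{thm:main}(a). Each of these implies (ii), and (ii) implies $h_\mu=0$ by Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Lower bounds for distribution-free learners}

As in \cite{EG26,YB26}, the next construction gives one stream several explanations. Here the candidate clean distributions run in parallel and share most of their mass.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For each integer $r\ge1$, put $d_r=\lceil r^a\rceil$ and $J_r=\lceil r^{1-a}\rceil$. Let $\X$ consist of a point $o$ and disjoint copies $\X_{r,j}$ of $[0,1]$, called blocks, for $r\ge1$ and $j\in[J_r]$. Let $\F$ consist of the finite sets that avoid $o$ and have at most $d_r$ points in each $\X_{r,j}$. Let $\Pc$ consist of the distributions
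\[
 \mu_{r,j}=(1-1/J_r)\,\delta_o+(1/J_r)\,\mathrm{Unif}(\X_{r,j}).
\]

\emph{Entropy.} Write $d=d_r$ and $J=J_r$. If $b$ sample points lie in the block, there are at most $\sum_{i\le d}\binom bi\le(1+eb/d)^d$ patterns. Jensen's inequality and $\ln(1+s)\le s^a/a$ give
\[
 H_{\mu_{r,j}}(n)\le d\log\Big(1+\frac{en}{dJ}\Big)\le\frac{e^a\,d^{1-a}J^{-a}}{a\ln2}\,n^a\le\frac{4n^a}a ,
\]
since $d^{1-a}J^{-a}\le2^{1-a}$.

\emph{The stream.} Take $r=8M$. Then $8M\le dJ\le32M$, so $q:=dJ/T\le1/2$. Let the pairs $(x_t,\xi_t)$ be i.i.d.\ with the following law $P$. With probability $1/2$, the pair is $(o,0)$. Otherwise $x_t$ is uniform on $\bigcup_j\X_{r,j}$ and $\xi_t$ is an independent $\mathrm{Bernoulli}(q)$ bit. Call round $t$ \emph{live} if $x_t\ne o$ and fewer than $d$ earlier rounds $s$ in the same block have $\xi_s=1$. Put $y_t=\xi_t$ on live rounds and $y_t=0$ on the others.

For every $j$ we have $P\ge\frac14\mu_{r,j}\otimes\delta_0$. Thus $P=\frac14\mu_{r,j}\otimes\delta_0+\frac34Q_j$ for some distribution $Q_j$. Adversary $j$ has clean distribution $\mu_{r,j}$ and leaves each round clean independently with probability $1/4$. On the other rounds it draws $(x_t,\xi_t)$ from $Q_j$ in advance. Its target consists of the first $d$ injected points with $\xi_t=1$ in each block, or all of them if there are fewer. This adversary is oblivious. Almost surely no point of a block occurs twice, so for every $j$ the learner sees the stream described above.

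\emph{The errors.} Suppose that $\E[\Mis]\le M$ and $\E[\Abs]\le A$ against all $J$ adversaries. A given block has on average $qT/(2J)=d/2$ rounds with $\xi_s=1$. By Markov's inequality, each round is live with probability at least $1/4$.

A prediction on a live round is wrong with conditional probability at least $q$. So the expected number of such predictions is at most $M/q\le T/8$. Under adversary $j$, given the past and an instance $x_t\in\X_{r,j}$, the round is clean with probability $1/2$. So the expected number of abstentions in $\X_{r,j}$ is at most $2A$. Since the stream has the same law for all $j$, we get $T/4\le T/8+2JA$. As $J\le16M^{1-a}$, this gives $A\ge TM^{a-1}/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
For $N\in\{2,4,8,\ldots\}$, let $\mathbb S^N$ be the unit sphere of $\R^{N+1}$, and put $\X=\prod_N\mathbb S^N$. Let $\F$ consist of the functions $x\mapsto\1[x^{(N)}\in B]$, where $B\subseteq\mathbb S^N$ is finite and contains no two orthogonal vectors. A distribution in $\Pc$ is specified by a frame of $N$ orthonormal vectors in $\R^{N+1}$ for each $N$. It draws the coordinates independently, each uniformly from its frame.

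\emph{Entropy.} Each set $B$ contains at most one frame vector. So a pattern with at least two ones, on a sample of size $n$, comes from a frame vector that was drawn at least twice. The expected number of such vectors is at most $\binom n2\sum_N1/N=\binom n2$. By Jensen's inequality, $H_\mu(n)\le\log(1+n+\binom n2)\le2\log(n+1)$.

\emph{The adversary.} Draw all frames independently from the rotation-invariant laws. Fix $T$, and let $N$ be the least power of two with $N\ge2T$. The bits $c_t$ are independent fair coins. On injected rounds, the coordinates other than $N$ are drawn exactly as on clean rounds. These coordinates are then independent of everything else, so we treat them as part of the learner's randomness and discuss only coordinate $N$.

Let $v_1,\ldots,v_N$ be its frame. For $R\subseteq[N]$ with $|R|<T$, let $E_R$ be the orthogonal complement of $\{v_j:j\in R\}$, and let $\sigma_R$ be the uniform distribution on the unit sphere of $E_R$. Before the first round, draw $z_{t,R}\sim\sigma_R$ independently for all $t\in[T]$ and all such $R$. Let $B$ be the set of these vectors.

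Each $E_R$ has dimension at least two, so almost surely $B$ contains no $v_j$. All the $E_R$ contain a common unit vector orthogonal to the frame, and almost surely no $z_{t,R}$ is orthogonal to it. Thus $z_{t,R}^\perp$ meets each $E_{R'}$ in a proper subspace, which is $\sigma_{R'}$-null. So almost surely no two vectors of $B$ are orthogonal, and $B$ defines a target in $\F$.

Let $R_t$ be the set of indices drawn on clean rounds before $t$. If $c_t=1$, the adversary injects $z_{t,R_t}$. Then $y_t=c_t$ for every $t$.

\emph{The errors.} Condition on the past, including the indices drawn. Given the frame, the laws of the past injections depend only on $(v_j)_{j\in R_t}$. Hence each $v_j$ with $j\notin R_t$ has conditional law $\sigma_{R_t}$, and so does $z_{t,R_t}$. A clean round draws an index outside $R_t$ with probability at least $1/2$. The conditional law of $(c_t,x_t^{(N)})$ therefore dominates $\frac14(\delta_0+\delta_1)\otimes\sigma_{R_t}$. The output $0$ is charged when $c_t=1$, and the outputs $1$ and $\perp$ are charged when $c_t=0$. So each round has expected cost at least $1/4$.

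Let $L_T(\mu)\in[0,1]$ be the expected combined error given the frames, divided by $T$. We have shown that $\E[L_T(\mu)]\ge1/4$ for all $T$. By the reverse Fatou lemma, $\limsup_TL_T(\mu)\ge1/4$ for some $\mu\in\Pc$.
\end{proof}

\section{Entropy bounds for two nonparametric classes}\label{app:examples}

\paragraph{Convex sets.}
Let $\F$ consist of the closed convex subsets of $\R^p$. This class is Glivenko--Cantelli for every distribution with a Lebesgue density \cite{Rao62}. By Theorem~\ref{thm:adaptive}, one learner has sublinear errors against adaptive adversaries for all such distributions. In the plane, let $\mu$ be uniform on a circle with probability $\theta$, and follow a density otherwise. The sample points on the circle are shattered, and by \eqref{eq:VC} the others contribute $o(n)$ to the entropy. So the optimal abstention rate is exactly $h_\mu=\theta$.

\paragraph{Monotone classifiers.}
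Let $\F$ consist of the measurable, coordinatewise nondecreasing functions on $\R^2$, and let $\mu$ be a product of atomless distributions. Patterns on a sample correspond to antichains, through their minimal positive points. Any $j$ sample points form an antichain with probability $1/j!$. The expected number of patterns is thus $\sum_j\binom nj/j!\le e^{2\sqrt n}$.

In the other direction, antichains are shattered. The sizes of the largest chain and the largest antichain have the same law, and their product is at least $n$ by the Erd\H{o}s--Szekeres theorem. So each has mean at least $\sqrt n$. Altogether, $\sqrt n\le H_\mu(n)\le3\sqrt n$.

Each nonempty set in $\D_l$ is the complement of a union of at most $l$ quadrants, so $H_\mu(\D_l,n)\lesssim l\log(2n)$ for $l\ge1$. Theorem~\ref{thm:known}, and Theorem~\ref{thm:censored} with $M=\lceil T^{2/3}\rceil$, give the rates stated in Section~\ref{sec:main}.

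\section{Proofs of Sections~\ref{sec:known} and~\ref{sec:vote}}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
On a mistake, the true label minimizes $\Phi(V^{x\to y})$, so $\Phi$ decreases by at least $\delta$. Initially $\Phi\le H_\mu(n)$. The target stays in $V$, so $\Phi$ stays nonnegative. This proves the mistake bound.

For the current $V$, define
\[
 \gamma(x)=\frac1n\sum_{j=0}^{n-1}\E\log N(V;Z_1,\ldots,Z_j,x)-\Phi(V)\ \ge0 .
\]
Integrating over $x$ gives a telescoping sum, so $\int\gamma\,d\mu=H_\mu(V,n)/n\le H_\mu(n)/n$. If the learner abstains on $x$, both classes $V^{x\to y}$ are nonempty. Writing $N_y=N(V^{x\to y};Z_1,\ldots,Z_j)$, we have $N(V;Z_1,\ldots,Z_j,x)=N_0+N_1\ge2\sqrt{N_0N_1}$. Therefore
\[
 \gamma(x)\ge1+\tfrac12\big(\Phi(V^{x\to0})+\Phi(V^{x\to1})\big)-\Phi(V)>1-\delta .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mistakes}]
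Fix the sequence, and with it the learner's outputs. Let $N_t(S)$ be the number of cells of $V_t(S)$. Then $N_1(S)=1$, and $N_{T+1}(S)\ge1$ because the target is never removed.

If $t\in S$, then $N_{t+1}(S)\le2N_t(S)$. If $t\notin S$, then $N_{t+1}(S)\le N_t(S)$. If $t\notin S$ and round $t$ is a mistake, every cell that voted $\hat y_t$ disappears. In that case $\ln N_t(S)$ decreases by at least the fraction of such cells. Averaging over a uniform mask gives
\[
 0\le\E_S\ln N_{T+1}(S)\le k\ln2-\Big(1-\frac kT\Big)\sum_{t:\ \hat y_t=1-y_t}\pi_t(\hat y_t\mid x_t).
\]
Whenever the learner predicts, $\pi_t(\hat y_t\mid x_t)\ge\delta/2$. Since $k\le T/4$, we get $\Mis\le\frac{8\ln2}3\cdot\frac k\delta\le\frac{2k}\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:han}]
Let $Y$ be a uniformly random pattern of $V$ on $x_S$, and let $\mathrm{Ent}$ denote Shannon entropy in bits. Given $Y_{S\setminus\{i\}}$, the bit $Y_i$ is uniform if this pattern has both extensions, and is determined otherwise. The first case has probability $2e_i/(1+e_i)\ge e_i$. Since conditioning reduces entropy,
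\[
 \sum_{i\in C}e_i\le\sum_{i\in C}\mathrm{Ent}(Y_i\mid Y_{S\setminus\{i\}})\le\sum_{i\in C}\mathrm{Ent}(Y_i\mid Y_j:j\in C,\ j<i)=\mathrm{Ent}(Y_C)\le\log N(\F;x_C).\qedhere
\]
\end{proof}

We use the following averaged form for both update policies.

\begin{lemma}\label{lem:average}
Let $C\subseteq U\subseteq[T]$, with $|C|=n\ge1$ and $|U|=u>k$. Let $S$ and $S'$ be uniform subsets of $U$ of sizes $k$ and $k+1$. Suppose that the numbers $e(S,i)$ satisfy
\begin{equation}\label{eq:hyp}
 \sum_{i\in S'\cap C}e(S'\setminus\{i\},i)\le\log N(\F;x_{S'\cap C})\qquad\text{for every }S'.
\end{equation}
Then
\[
 \E_S\sum_{i\in C\setminus S}e(S,i)\le\Big(1-\frac ku\Big)\Gamma,\qquad\text{where}\quad\Gamma=\frac u{k+1}\,\E_{S'}\log N(\F;x_{S'\cap C}).
\]
For given $u$ and $k$, the quantity $\Gamma\ge0$ depends only on the list of the $n$ instances $x_C$. If these are i.i.d.\ from $\mu$, then $\E[\Gamma]\le n\epsilon_n$.
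\end{lemma}

\begin{proof}
Pairs $(S,i)$ with $i\notin S$ correspond to pairs $(S',i)$ with $i\in S'$, and $\binom u{k+1}/\binom uk=\frac{u-k}{k+1}$. This gives the first inequality.

The size $B=|S'\cap C|$ is hypergeometric, with a law that depends only on $u,k,n$. Given $B$, the set $S'\cap C$ is a uniform subset of $C$ of that size. So $\Gamma$ does not depend on the positions of $C$ and $U$ in $[T]$. The mean of $B$ is $b=(k+1)n/u\ge(k+1)n/T$. For every $m\ge1$, monotonicity and subadditivity give $H_\mu(B)\le\lceil B/m\rceil H_\mu(m)\le\frac{B+m-1}mH_\mu(m)$. Hence, for i.i.d.\ instances,
\[
 \E[\Gamma]=\frac nb\,\E[H_\mu(B)]\le n\Big(1+\frac{m-1}b\Big)\frac{H_\mu(m)}m .
\]
Taking the infimum over $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:always}]
We may take the adversary to be deterministic. Let $t$ be the $n$th clean round, and let $C$ be the set of clean rounds in $[t]$. For a mask $S$ and $i\in C\setminus S$, consider the class
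\[
 \F\cap\{(x_s,y_s):s\in[t]\setminus(S\cup\{i\})\}.
\]
Let $e(S,i)$ be the fraction of its patterns on $x_{S\cap[t]}$ that extend to both labels of $x_i$. The class depends on $(S,i)$ only through $S'=S\cup\{i\}$. So Lemma~\ref{lem:han}, applied to the family $x_{S'\cap[t]}$, gives \eqref{eq:hyp} with $U=[T]$.

Put $q_i=\E_S[e(S,i)\mid i\notin S]$, so that $q_t=\pi_t(\perp\mid x_t)$. Swapping the examples of rounds $i$ and $t$ exchanges $q_i$ and $q_t$, and preserves the law of the data. By Lemma~\ref{lem:average},
\[
 n\,\E[q_t]=\sum_{i\in C}\E[q_i]=\frac1{1-k/T}\,\E\Big[\E_S\sum_{i\in C\setminus S}e(S,i)\Big]\le n\epsilon_n .
\]
By Markov's inequality, the learner abstains at round $t$ with probability at most $\epsilon_n/(1-\delta)$. Summing over $n$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Taking $m=\lceil(k+1)n/T\rceil$ gives $\epsilon_n\le2H_\mu(m)/m$. Each $m\in[k+1]$ arises from at most $\lceil T/(k+1)\rceil\le2T/(k+1)$ values of $n$. This proves the first bound.

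For the second, fix $m\ge1$ and $\theta\in(0,1)$. Using $\epsilon_n\le H_\mu(1)\le1$ for $n\le\theta T$, we get
\[
 \frac{\Ec(k,T)}T\le\theta+\Big(1+\frac m{\theta(k+1)}\Big)\frac{H_\mu(m)}m .
\]
Let $k\to\infty$, and then $\theta\to0$ and $m\to\infty$.
\end{proof}

\section{Proofs of Section~\ref{sec:censored}}

\begin{proof}[Proof of Lemma~\ref{lem:restricted}]
Draw $Z_1,Z_2,\ldots$ i.i.d.\ from $\mu$, and reveal $Z_i$ on the $i$th clean round. By Lemma~\ref{lem:mistakes}, every cell has the form $\F\cap A$, where $|A|\le l$ and the instances in $A$ are among $x_1,\ldots,x_T$. For an oblivious adversary, which we take to be deterministic, let $\G$ consist of $\emptyset$ and the sets $\DIS(\F\cap A)$ for all such $A$. For an adaptive adversary, let $\G=\D_l$. For $1\le n<T$, define
\[
 \Xi_n=\sup_{G\in\G}\ \sum_{i=1}^n\big((1-\delta)\mu(G)-(1+\delta)\1_G(Z_i)\big)\ \ge0 .
\]

\emph{Reduction to $\Xi_n$.} Suppose that there is an $(n+1)$th clean round $t$, and let $C$ be the set of earlier clean rounds. The function $\pi_t(\perp\mid\cdot)$ is an average of indicators of sets in $\G$. Therefore
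\[
 (1-\delta)\,n\int\pi_t(\perp\mid x)\,d\mu(x)\le(1+\delta)\sum_{i\in C}\pi_t(\perp\mid x_i)+\Xi_n .
\]
Under this policy, the version space $V_t$ does not depend on the mask. For $i\in C\setminus S$, let $e(S,i)$ be the fraction of its cells that vote $\perp$ on $x_i$. If $i\in S$, no cell does. Lemma~\ref{lem:han}, applied to $V_t$ and $x_{S'\cap[t-1]}$, gives \eqref{eq:hyp} with $U=[T]\setminus\{t\}$. By Lemma~\ref{lem:average}, $\sum_{i\in C}\pi_t(\perp\mid x_i)\le\Gamma_n$, where $\Gamma_n\ge0$ is a fixed function of $Z_1,\ldots,Z_n$ with $\E[\Gamma_n]\le n\epsilon_n$.

The instance $Z_{n+1}$ is independent of the history before round $t$ and of the decision to leave this round clean. By Markov's inequality, the probability that the $(n+1)$th clean round exists and is an abstention is at most
\[
 \frac{(1+\delta)\epsilon_n+\E[\Xi_n]/n}{(1-\delta)^2}.
\]
The first clean round costs at most one. It remains to show that $\sum_{n<T}\E[\Xi_n]/n\le K/\delta$.

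\emph{Bounding $\Xi_n$.} We use offset symmetrization, as in \cite{LRS15}. For $b,b'\in\{0,1\}$, we have $(1-\delta)b'-(1+\delta)b=(b'-b)-\delta(b+b')$. For a uniform sign $\sigma$, the bound $\cosh(2\delta)\le e^{2\delta^2}$ gives
\begin{equation}\label{eq:offset}
 \E_\sigma\exp\Big(2\delta\big[\sigma(b'-b)-\delta(b+b')\big]\Big)\le1 .
\end{equation}

In the adaptive case, use Jensen's inequality to replace $\mu(G)$ by $\1_G(Z_i')$, where $Z'$ is an independent sample. Then swap each pair $(Z_i,Z_i')$ according to an independent sign. Given the $2n$ points, the supremum ranges over $N(\D_l;Z,Z')$ patterns. For each of them, $2\delta$ times the sum has exponential moment at most one by \eqref{eq:offset}. Hence
\[
 \E[\Xi_n]\le\frac{\E\ln N(\D_l;Z,Z')}{2\delta}\le\frac{H_\mu(\D_l,2n)}{2\delta}\le\frac{H_\mu(\D_l,n)}\delta .
\]
This gives the claim with $K=\Lambda_\mu(\D_l,T)$.

In the oblivious case, a nonempty member of $\G$ is specified by at most $l$ rounds and a label for each. Including $\emptyset$, there are at most $(2T+1)^l+1\le(3T)^{l+1}$ specifications. Fix one, and let $G$ be the resulting set. At most $l$ of the $Z_i$ occur on its rounds, and their terms total at most $l$. The other $Z_i$ are i.i.d.\ and independent of $G$. By Jensen's inequality and \eqref{eq:offset}, $2\delta$ times the sum of their terms has exponential moment at most one. Hence
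\[
 \E[\Xi_n]\le l+\frac{(l+1)\ln(3T)}{2\delta}\le\frac{(l+1)\ln(3T)}\delta .
\]
Since $\sum_{n<T}1/n\le\ln(3T)$, this gives the claim with $K=(l+1)\ln^2(3T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:combine}]
Let $J_T$ be the largest $J\in\{0,\ldots,T\}$ with $m_1+\cdots+m_J\le M_T$. Then $J_T\to\infty$. Run $L_1,\ldots,L_{J_T}$ on the stream. Follow the first one that predicts, and abstain if none does. Whenever some $L_j$ predicts, the label is revealed, so every $L_j$ receives the feedback it needs. Each mistake of the combined learner is a mistake of some $L_j$ with $j\le J_T$, so there are at most $M_T$ of them.
\end{proof}

\end{document}
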